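\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Phat}{\hat{\mathcal{P}}_{XY}}

\begin{document}
\title{A Short Proof of the Upper Bounds for Private Variable-Length Coding with Zero Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized encoder must describe data $Y$ without loss, using a shared key, by a codeword that is independent of a private attribute $X$ with a finite alphabet. We give a short self-contained proof of the upper bounds on the average length stated by Zamani, Oechtering, G\"und\"uz and Skoglund. One code gives all of them: publish a short list that contains $Y$ and is independent of $X$, and encrypt the position of $Y$ in the list. When $Y$ has a finite alphabet, the bound in terms of the nullity of $P_{X|Y}$ then follows from Carath\'eodory's theorem. It needs neither the original hypothesis on the joint distribution nor access to $X$, and a key with $\mathrm{rank}(P_{X|Y})$ values suffices. Under the original hypothesis, the linear programming bound turns out to equal the nullity bound. For the entropy bounds that hold for all distributions the encoder reads $X$, as it does in the original construction, and we show that this is necessary. One printed comparison between two of the bounds is false and is corrected.
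\end{abstract}

\section{Introduction}
Let the random variable (RV) $Y$ be data that a user must recover exactly, and let $X$ be a correlated attribute that must stay hidden from anyone who sees the codeword. The encoder and the user share a uniform key with $M$ values. The question is how short the codeword can be on average. The main theorem of Zamani, Oechtering, G\"und\"uz and Skoglund \cite[Theorem~2]{zogs} gives several upper bounds on this length, and our aim is to prove it simply.

The one-time pad, analyzed in \cite{shannon}, hides all of $Y$ with a key of size $|\cY|$. In \cite{sbp}, a key of size $|\cX|$ is shown to be enough for hiding $X$. The code has two parts: an encryption of $X$, and an RV $U$, independent of $X$, such that $X$ and $U$ determine $Y$. The Functional Representation Lemma \cite{ek} supplies $U$. In \cite{rg}, the RVs that are generated from $Y$ alone and are independent of $X$ are described by a polytope, and the most informative one is found by linear programming. In \cite{rrg}, the sparsity of the extreme points of such a polytope is used to bound a conditional entropy.

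In \cite{zogs}, the results of \cite{sbp} and \cite{rg} are combined. The optimizer from \cite{rg} has few values, but the two-part code can use it only if it determines $Y$ together with $X$. To guarantee this, two privacy problems are assumed to have the same value. The same hypothesis and method are used for cache-aided networks in \cite{cache}; see also \cite{entropy} for later work on the coding problem. In \cite{cst}, an RV with all these properties is called a perfect functional representation, and deciding whether one exists is shown to be NP-complete.

Our starting point is that the user never needs $X$. It is enough that $U$ leaves at most $M$ candidates for $Y$, because the key can then hide which candidate occurred. For a finite alphabet $\cY$ and $M=|\cX|$, the extreme points of the polytope always have this property. This proves the nullity bound of \cite{zogs} without either privacy problem (Theorem~\ref{th:rank}). The hypothesis is needed only to compare the bounds with one another, which we do by a direct perturbation. Theorem~\ref{th:main} collects all the bounds of \cite[Theorem~2]{zogs}, for finite or countable $\cY$. Remarks~\ref{rem:model} and~\ref{rem:false} explain the encoder model and the one correction.

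Publishing a list and encrypting only a position in it is an existing idea. It appears in list-source codes \cite{calmon} and in the binning scheme of \cite[Sec.~III]{sc}, under other secrecy criteria. The polytope and the facts about it are those of \cite{rg,rrg}. Our contribution is to join these ideas, and to observe that the linear program in the theorem has a closed-form value.

\section{System Model and Problem Formulation}
The alphabet $\cX$ is finite, $\cY$ is finite or countable, and every letter has positive probability. Logarithms are binary. The key $W$ is uniform on $M$ values and independent of $(X,Y)$. The encoder draws a word $\cC$ of a binary prefix-free code from a distribution that depends on $(X,Y,W)$. We call it \emph{blind} if this distribution depends only on $(Y,W)$. We require that $(\cC,W)$ determine $Y$ and that $I(\cC;X)=0$. Let $\LL(P_{XY},M)$ be the infimum, over such codes, of
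\[
\max_w\ \mathbb{E}[\,\text{length of }\cC\mid W=w\,].
\]

\begin{remark}\label{rem:model}
In \cite{zogs} the encoder is written as a map of $(Y,W)$, but the code built there is randomized and reads $X$. We follow that construction, since the theorem fails otherwise. Let $\cY=\{1,2,3\}$, $X=\mathbf{1}\{Y=1\}$ and $M=2$. A deterministic lossless encoder uses at least three words, and at most two of them when $X=1$, so it cannot be private. Example~\ref{ex:blind} shows that access to $X$ is needed for part (b) of Theorem~\ref{th:main}. All our other codes are blind.
\end{remark}

The two privacy problems are
\begin{align*}
g_0&=\max\{I(Y;U): I(X;U)=0,\ X-Y-U\},\\
h_0&=\max\{I(Y;U): I(X;U)=0\},
\end{align*}
and $\Phat$ is the set of distributions for which these maxima exist and are equal. Let $\cU^0$ be the set of discrete RVs $U$ with $I(X;U)=0$ and $H(Y|X,U)=0$. Let $\cU^1$ consist of those that also satisfy $X-Y-U$. Put
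\[
H^*=\inf_{U\in\cU^0}H(U),\qquad \cK=\inf_{U\in\cU^1}H(U).
\]
Let $r$ be the rank of the $|\cX|\times|\cY|$ matrix $P_{X|Y}$, let $\nu=|\cY|-r$ be its nullity, and let $\beta=\log(\nu+1)$.

The linear program of \cite{zogs} has value
\[
\Lambda=\sup\{c(a): a\ge0,\ A_{XY}a=b_{XY},\ c(a)\le\beta\},
\]
where
\begin{align*}
c(a)&=H(Y|X)+\textstyle\sum_yP_Y(y)a_y,\\
A_{XY}(x,y)&=P_Y(y)-P_{Y|X}(y|x),\\
b_{XY}(x)&=H(Y|X=x)-H(Y|X).
\end{align*}
Here $c(a)$ is the $P_X$-average of
\begin{equation}\label{eq:row}
H(Y|X=x)+\sum_yP_{Y|X}(y|x)\,a_y,
\end{equation}
and $A_{XY}a=b_{XY}$ says exactly that \eqref{eq:row} does not depend on $x$. If $\cY$ is infinite, then $\beta=\infty$ and $a$ ranges over vectors with $c(a)<\infty$. If $H(Y|X)=\infty$, we read $\Lambda=\infty$.

We use three textbook facts \cite{ct,rock}.
\begin{itemize}
\item (Shannon) The least average length of a prefix-free code for a discrete RV $U$ lies between $H(U)$ and $H(U)+1$.
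\item (Carath\'eodory) If $\cT$ lies in an affine space of dimension $d$, every point of its convex hull is a convex combination of at most $d+1$ points of $\cT$.
\item (Minkowski) A compact convex subset of $\mathbb{R}^n$ is the convex hull of its extreme points.
\end{itemize}

\section{Main Results}
We first give the code and use it to obtain the nullity bound. We then treat $\Phat$ and prove the full theorem.

\begin{lemma}\label{lem:list}
Let $U$ be a discrete RV independent of $X$. Suppose that, given any value of $U$, at most $M$ values of $Y$ are possible. Then
\begin{equation}\label{eq:var}
\LL(P_{XY},M)\le H(U)+1+\ceil{\log M}.
\end{equation}
If $U$ takes at most $m$ values, then also
\begin{equation}\label{eq:fix}
\LL(P_{XY},M)\le\ceil{\log(mM)}.
\end{equation}
If $X-Y-U$, blind encoders achieve these bounds.
\end{lemma}
\begin{proof}
For each $u$, fix a list of the values of $Y$ that are possible given $U=u$. The encoder draws $U$ from $P_{U|XY}$ without using $W$, finds the position $J$ of $Y$ in the list of $U$, and sends $U$ together with
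\[
Z=J+W \bmod M.
\]
The user subtracts $W$ and reads $Y$ from the list. Given $(X,Y,U)$, the RV $Z$ is uniform, so $(U,Z)$ is independent of $X$.

For \eqref{eq:var}, write $U$ in Shannon's code and append $Z$ in $\ceil{\log M}$ bits. For \eqref{eq:fix}, write the pair in a fixed-length code. Neither length depends on $W$. If $X-Y-U$, drawing $U$ requires only $Y$.
\end{proof}

For finite $\cY$, consider the polytope of \cite{rg},
\[
\cS=\{v\in\mathbb{R}^{\cY}: v\ge0,\ P_{X|Y}\,v=P_X\}.
\]
It contains $P_Y$ and lies in an affine space of dimension $\nu$. Its points are probability vectors, since each column of $P_{X|Y}$ sums to one.

\begin{lemma}\label{lem:car}
Let $\cY$ be finite, and let $P_Y$ lie in the convex hull of $\cT\subseteq\cS$. Then there is an RV $U$ with at most $\nu+1$ values such that $X-Y-U$, $I(X;U)=0$, and $P_{Y|U=u}\in\cT$ for every $u$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, $P_Y=\sum_u\lambda_uv_u$ is a convex combination of at most $\nu+1$ points $v_u\in\cT$. Define the Markov chain
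\[
P_{XYU}(x,y,u)=\lambda_u\,v_u(y)\,P_{X|Y}(x|y).
\]
Summing over $u$ gives $P_{XY}(x,y)$, summing over $y$ gives $\lambda_uP_X(x)$, and summing over $x$ gives $\lambda_uv_u(y)$.
\end{proof}

\begin{theorem}\label{th:rank}
For every $P_{XY}$ with finite $\cY$ and every $M\ge r$,
\begin{equation}\label{eq:rank}
\LL(P_{XY},M)\le\ceil{\log(M(\nu+1))}.
\end{equation}
A blind fixed-length code achieves this bound.
\end{theorem}
\begin{proof}
An extreme point $v$ of $\cS$ has at most $r$ nonzero entries. Otherwise the columns of $P_{X|Y}$ indexed by its support are dependent, so some $z\ne0$ supported there has $P_{X|Y}z=0$, and $v\pm\epsilon z\in\cS$ for small $\epsilon>0$. By Minkowski's theorem, Lemma~\ref{lem:car} applies to the set $\cT$ of extreme points. Now use \eqref{eq:fix}.
\end{proof}

Since $r\le|\cX|$, this already gives $\LL(P_{XY},|\cX|)\le\beta+1+\ceil{\log|\cX|}$, with no reference to $\Phat$. The next lemma serves only to compare $\cK$, $\Lambda$ and $\beta$. The inequality $\cK\le\beta$ is \cite[Lemma~4]{zogs}, where it is deduced from \cite[Theorem~7]{sbp} and \cite[Theorem~1]{rg}. We prove it directly, using a perturbation by a fair sign as in \cite[Proposition~1]{rrg} and the standard tuple form of a functional representation (see \cite{cst}).

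\begin{lemma}\label{lem:compare}
If $P_{XY}\in\Phat$, then $\cK\le\Lambda=\beta$.
\end{lemma}
\begin{proof}
If $H(Y|X)=\infty$, then $\Lambda=\beta=\infty$. So assume that $H(Y|X)$, and hence $H(Y)$, is finite. Let $U$ attain $g_0=h_0$.

\emph{Step 1: $X$ and $U$ determine $Y$.} Fix $x$ and $y\ne y'$, and put
\[
\epsilon(u)=\min\{P_{XY|U}(x,y|u),\,P_{XY|U}(x,y'|u)\}.
\]
Let $V=\pm1$ be a fair sign independent of $U$. Given $(U,V)$, draw $(X,Y)$ from $P_{XY|U}$ with $V\epsilon(U)$ added to the mass of $(x,y)$ and subtracted from that of $(x,y')$. The law of $(X,Y,U)$ is unchanged, and $(U,V)$ is independent of $X$. Since $U$ attains $h_0<\infty$, we get $I(Y;V|U)=0$. But
\[
\PP(Y=y\mid U,V)=P_{Y|U}(y|U)+V\epsilon(U),
\]
so $\epsilon(U)=0$ almost surely. This holds for each of the countably many triples $(x,y,y')$. Hence $Y=\phi(X,U)$ almost surely for some function $\phi$.

\emph{Step 2: $\cK\le\beta$.} Replace $U$ by the tuple $(\phi(x,U))_{x\in\cX}$. The tuple is a function of $U$ and has $Y$ as its $X$-th entry, so it lies in $\cU^1$. Its $x$-th entry has law $P_{Y|X=x}$, so its entropy is finite. This suffices if $\cY$ is infinite.

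If $\cY$ is finite, the vectors $P_{Y|U=u}$ lie in $\cS$ and average to $P_Y$. Apply Lemma~\ref{lem:car} to them to get a new $U$ with at most $\nu+1$ values. Under the Markov chain, $P_{Y|U=u}$ determines $P_{XY|U=u}$, so $X$ and the new $U$ still determine $Y$. In both cases we have $U\in\cU^1$ with finite entropy $H(U)\le\beta$.

\emph{Step 3: $\Lambda=\beta$.} As in \cite{zogs}, put $a_y=H(U|Y=y)$. For every $x$, the chain rule and $U\in\cU^1$ show that \eqref{eq:row} equals
\[
H(Y,U|X=x)=H(U|X=x)=H(U).
\]
Thus $a$ is feasible and $c(a)=H(U)$. Adding $t\ge0$ to every $a_y$ adds $t$ to \eqref{eq:row} for every $x$. So $c(a)$ can be raised all the way to $\beta$.
\end{proof}

We can now prove \cite[Theorem~2]{zogs}. Write
\[
\Sigma=\sum_xH(Y|X=x),\qquad N=|\cX|(|\cY|-1)+1.
\]
The bounds \eqref{eq:b2} and \eqref{eq:c} are originally from \cite[Theorem~8]{sbp}.

\begin{theorem}\label{th:main}
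Let $\cX$ be finite and $\cY$ finite or countable.

(a) If $P_{XY}\in\Phat$, then
\begin{align}
\LL(P_{XY},|\cX|)&\le\cK+1+\ceil{\log|\cX|}\label{eq:a1}\\
&\le\Lambda+1+\ceil{\log|\cX|}\label{eq:a2}\\
&=\beta+1+\ceil{\log|\cX|}.\label{eq:a3}
\end{align}

(b) For every $P_{XY}$, we have $H^*\le\min\{\Sigma,\log N\}$ and
\begin{align}
\LL(P_{XY},|\cX|)&\le H^*+1+\ceil{\log|\cX|},\label{eq:b1}\\
\LL(P_{XY},|\cX|)&\le 1+\min\{\Sigma,\ceil{\log N-1}\}\nonumber\\
&\quad+\ceil{\log|\cX|}.\label{eq:b2}
\end{align}

(c) If $X$ is a function of $Y$, then
\begin{equation}\label{eq:c}
\LL(P_{XY},|\cX|)\le\ceil{\log(|\cY|-|\cX|+1)}+\ceil{\log|\cX|}.
\end{equation}

(d) If $|\cY|\le|\cX|$, then $\LL(P_{XY},|\cY|)\le\ceil{\log|\cY|}$.

Parts (a), (c) and (d) also hold for blind encoders.
\end{theorem}
\begin{proof}
Any $U\in\cU^0$ leaves at most $|\cX|$ candidates for $Y$, one for each $x$. Hence \eqref{eq:var} gives \eqref{eq:b1}, and it gives \eqref{eq:a1} with blind encoders. Lemma~\ref{lem:compare} gives \eqref{eq:a2} and \eqref{eq:a3}.

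For the rest of (b) we use the usual quantile construction \cite{ek,sbp}. Label $\cY$ by positive integers, let $R$ be uniform on $(0,1)$ and independent of $X$, and put
\[
Y_x=\min\{y:\PP(Y\le y\mid X=x)\ge R\}.
\]
Then $Y_x$ has law $P_{Y|X=x}$, so we may take $Y=Y_X$. The tuple $U=(Y_x)_{x\in\cX}$ lies in $\cU^0$ and has $H(U)\le\Sigma$. As $R$ increases, each entry changes at most $|\cY|-1$ times, so $U$ takes at most $N$ values. This bounds $H^*$, and \eqref{eq:var} and \eqref{eq:fix} give \eqref{eq:b2}.

In (c) we may assume that $\cY$ is finite. The rows of $P_{X|Y}$ are nonzero and have disjoint supports, so $r=|\cX|$ and \eqref{eq:rank} applies. For (d), use \eqref{eq:fix} with a constant $U$.
\end{proof}

\begin{remark}\label{rem:false}
In \cite{zogs}, \eqref{eq:b1} and \eqref{eq:b2} are printed as a chain, which would also assert $H^*\le\ceil{\log N-1}$. This comparison is false, and (b) has $H^*\le\log N$ in its place. Both bounds on $\LL$ are unchanged. For a counterexample, let $X$ and $Y$ be bits with $P_{Y|X}(1|0)=\frac12$ and $P_{Y|X}(1|1)=\frac14$, so that $\ceil{\log N-1}=1$. If $U\in\cU^0$ and $Y=\phi(X,U)$, the pair $(\phi(0,U),\phi(1,U))$ has probabilities $(t,\frac12-t,\frac14-t,\frac14+t)$ for some $t\in[0,\frac14]$. Its entropy is concave in $t$ and equals $\frac32$ at both ends. Hence $H^*\ge\frac32$.
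\end{remark}

\begin{remark}
Step 3 also yields the auxiliary result \cite[Theorem~1]{zogs}. Every $U\in\cU^1$ of finite entropy has $H(U)=c(a)$ for some $a\ge0$ with $A_{XY}a=b_{XY}$. So $H(U)$ lies between the infimum and the supremum of $c$ over such vectors, and the supremum is $+\infty$. The case $\mathrm{rank}(A_{XY})=|\cY|$ considered there does not occur, because $A_{XY}$ maps the all-ones vector to zero.
\end{remark}

\section{Comparison}
We compare the proofs and the conclusions with those of \cite{zogs} in two cases.

\subsection*{Case 1: $P_{XY}\in\Phat$}
In \cite{zogs}, the nullity bound rests on the characterization of $g_0=h_0$ in \cite[Theorem~7]{sbp} and on the solution of the problem $g_0$ in \cite[Theorem~1]{rg}. Three lemmas combine these results, and entropy computations verify the privacy of the two-part code. The bounds \eqref{eq:b2} and \eqref{eq:c} are quoted from \cite{sbp}, and (d) uses a second code with its own privacy proof.

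Here the nullity bound follows from Lemmas~\ref{lem:list} and~\ref{lem:car} and the linear dependence argument in Theorem~\ref{th:rank}. No entropy or mutual information enters that proof. Lemma~\ref{lem:list} also gives every other code, and Lemma~\ref{lem:compare} gives the intermediate inequalities without the quoted theorems. It shows as well that the linear program never has to be solved.

\subsection*{Case 2: arbitrary $P_{XY}$ with finite $\cY$}
Outside $\Phat$, the bound in \cite{zogs} that uses a key of size $|\cX|$ and depends only on the alphabets is $\ceil{\log N}+\ceil{\log|\cX|}$. Theorem~\ref{th:rank} replaces $N$ by $|\cY|-r+1$, allows a key of size $r$, and does not read $X$. The next example shows that \eqref{eq:rank} can be optimal among blind encoders, and that part (b) of Theorem~\ref{th:main} fails for them.

\begin{example}\label{ex:blind}
Let $X$ be a fair bit, $\cY=\{0,\dots,k\}$ with $k\ge1$, $0<\delta<1$ and $M=2$. If $X=1$, then $Y=0$. If $X=0$, then $Y$ takes each of the values $1,\dots,k$ with probability $\delta/k$, and is $0$ otherwise. Here $r=2$ and $\nu+1=k$, so Theorem~\ref{th:rank} gives a blind code of length $\ceil{\log(2k)}$.

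Take any blind, lossless, private code and a codeword $s$ of positive probability. Privacy and $X-Y-\cC$ give
\[
\frac12=\PP(X=1\mid\cC=s)=\frac{\PP(Y=0\mid\cC=s)}{2-\delta},
\]
so $\PP(Y\ne0\mid\cC=s)=\delta/2$. Therefore one key decodes $s$ to $0$, and the other key $w$ decodes it to some $j\ne0$. It follows that
\[
\frac{\delta}{2}\,\PP(\cC=s)\le\PP(Y=j,W=w)=\frac{\delta}{4k}.
\]
Every codeword has probability at most $1/(2k)$, so the average length is at least $H(\cC)\ge\log(2k)$. This matches Theorem~\ref{th:rank} when $k$ is a power of two. For $k=4$ and $\delta=0.1$, a blind encoder needs $3$ bits. On the other hand $\Sigma<0.67$, so the right-hand sides of \eqref{eq:b1} and \eqref{eq:b2} are below $2.67$.
\end{example}

\section{Conclusion}
All the length bounds in \cite[Theorem~2]{zogs} come from encrypting the position of $Y$ in a list that is independent of $X$. For finite alphabets, elementary convexity provides at most $\nu+1$ lists of size at most $r$, so the nullity bound holds for every joint distribution. The hypothesis $g_0=h_0$ is used only to show that $\cK\le\Lambda=\beta$.

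\end{document}
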